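\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}

\title{\LARGE\bfseries A Short Proof of the Finite-Sample Bound for
Markovian Stochastic Approximation under Seminorm Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhang, Zhang, Haque, and Maguluri proved a mean-square bound for
stochastic approximation with a seminorm-contractive operator and Markovian
noise. We give a short proof of their theorem, with the same stepsize condition
and the same constants, that uses no Moreau envelope. The error is written as a
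convex combination of two sequences. The first is known one mixing time in
advance and is measured in the given seminorm. The second carries the noise and
is measured in a smooth norm. Convexity then reduces the theorem to one bias
estimate and one correlation estimate. We also derive the bounds for constant,
linear, and polynomial stepsizes in full.
\end{abstract}

\section{Introduction}

Many fixed-point problems determine their solution only up to a subspace. In
average reward reinforcement learning, for example, a value function matters
only up to an additive constant. The natural hypothesis in such problems is
that an operator $\bar F$ contracts a seminorm $p$. When $\bar F$ can only be
sampled, one runs the stochastic approximation (SA) algorithm
\begin{align}\label{eq:SA}
  x_{k+1}=x_k+\alpha_k\bigl(F(x_k,Y_k)-x_k+\omega_k\bigr),
\end{align}
where $\{Y_k\}$ is a Markov chain and $\{\omega_k\}$ is a martingale difference
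sequence. The main theorem of Chen et al.\ \cite[Section 4.2]{source}, restated
below as Theorem~\ref{thm:main}, bounds $\E[p(x_k-x^*)^2]$ explicitly.

The difficulty is that contraction holds in $p$, whereas cancellation of noise
is seen through a smooth function, and $p^2$ need not be smooth. The proof in
\cite{source} builds one function that serves both purposes, a generalized
Moreau envelope. It establishes the smoothness, invariance, and approximation
properties of this envelope by a calculus of infimal convolutions. It then
splits the drift into four terms, and the Markovian term into three more. In
this paper we split the error instead, so that $p$ is never smoothed or
differentiated.

\subsection{Main Contributions}

The theorem belongs to \cite{source}. Our contribution is the proof.

\begin{itemize}
\item \textbf{An Explicit Lyapunov Function.} We write
$x_k-x^*=(1-\eta)a_k+\eta b_k$, where $a_k$ follows the recursion with the noise
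removed and $b_k$ follows it with the noise multiplied by $1/\eta$. The Lyapunov
function is $(1-\eta)p(a_k)^2+\eta q(b_k)^2$, where $q$ is a smooth norm. It
controls the error by the Cauchy--Schwarz inequality, and its drift comes from
convexity.

\item \textbf{One Estimate for All the Noise.} We define the noise as the sample
minus its forecast from one mixing time earlier. Then $a_{k+1}$ is already known
at that earlier time, and $b_{k+1}$ is known up to the recent displacement of the
iterates. A single inequality covers the Markovian fluctuation, the martingale
noise, and the discretization error. We need no Gr\"onwall lemma, Poisson
equation, or preliminary proof that the iterates are bounded in mean square.

\item \textbf{The Full Statement.} We recover the constants of \cite{source}
for every admissible choice of its parameters. We also prove the three
consequences for specific stepsizes, for which \cite{source} refers to
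\cite{chen2024}. The preprint of \cite{chen2024} takes the offset $h$ in
$\alpha_k=\alpha/(k+h)^\xi$ above a threshold, while the statement in
\cite{source} has no separate threshold. Appendix~\ref{ap:early} serves only to
cover these small offsets.
\end{itemize}

\subsection{Related Literature}

\textbf{Smooth Envelopes.} The generalized Moreau envelope was brought to
contractive SA in \cite{chen2020}. It was extended to Markovian noise in
\cite{chen2024} and to seminorms in \cite{source}; see \cite{survey} for a recent
survey. Up to scaling, the envelope is the minimum of our Lyapunov function over
all splittings of the error, which explains why the constants agree. Our
observation is that a splitting produced by a linear recursion is good enough,
so that nothing has to be proved about the minimum. The passage to the quotient
by $\ker(p)$ is standard, and \cite{source} uses it for deterministic iterations.

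\textbf{Noise Averaging.} Subtracting a running average of the noise from the
iterates is an established device \cite{bertsekas,wainwright,bravo}. The work
closest to ours is that of Chandak \cite{chandak}, who uses it to avoid the
envelope for norm contractions with martingale noise and stepsizes
$\alpha/(k+h)$. That proof bounds the averaged noise and the remainder
separately, and joins them by an induction on the second moments of the iterates.
It does not treat Markovian noise. Its variance term has order
$\alpha_k/(1-\gamma)^2$ even for the Euclidean norm, where
Theorem~\ref{thm:main} has a single factor $1/(1-\gamma)$. Our splitting is a
variant of noise averaging in which the noisy part also receives a fraction
$\eta$ of the drift. This is what yields a single recursion with the constants
of \cite{source}.

\textbf{Markovian Noise.} Conditioning one mixing time into the past comes from
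\cite{bertsekas,bhandari,srikant}. Mitra \cite{mitra} gives a simple inductive
version for TD-learning with linear function approximation. Another approach
combines a smooth Lyapunov function with the Poisson equation \cite{haque,chb}.
It can remove the logarithmic factor caused by the mixing time, which we do not
attempt here.

\section{Preliminary Results on Seminorms}\label{sec:prelim}

Let $p$ be a seminorm on $\R^d$ with kernel $E$. It is a norm on the quotient
space $\R^d/E$.

We use one textbook fact \cite[Theorem 5.8]{beck}. For a differentiable convex
function $f$ on a finite-dimensional normed space, the two properties
\begin{align}
  f(x+v)&\le f(x)+\langle\nabla f(x),v\rangle+\tfrac M2\|v\|^2
     &&\text{for all }x,v,\label{eq:smooth1}\\
  \langle\nabla f(x)-\nabla f(x'),v\rangle&\le M\|x-x'\|\,\|v\|
     &&\text{for all }x,x',v\label{eq:smooth2}
\end{align}
are equivalent. When they hold, $f$ is called $M$-smooth with respect to
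$\|\cdot\|$.

The constants of \cite{source} depend on two auxiliary norms on $\R^d$. The
first, $\|\cdot\|_c$, is any norm with $p(x)=\min_{y\in E}\|x+y\|_c$. One example
is $p(x)+\|\pi x\|_2$, where $\pi$ is the orthogonal projection onto $E$. The
second, $\|\cdot\|_s$, is any norm such that $\frac12\|\cdot\|_s^2$ is $L$-smooth
with respect to $\|\cdot\|_s$. Taking $x=0$ in Eq.~\eqref{eq:smooth1} shows that
$L\ge1$. Fix $0<\ell\le u$ with
$\ell\|\cdot\|_s\le\|\cdot\|_c\le u\|\cdot\|_s$, and set
\[
  q(x)=\ell\min_{y\in E}\|x+y\|_s .
\]
Then $q$ is a norm on $\R^d/E$, and $q\le p\le(u/\ell)\,q$. The next lemma records
the standard fact that smoothness passes to quotients. Its proof takes a few
lines and is given in Appendix~\ref{ap:quotient}.

\begin{lemma}\label{le:quotient}
The function $f=q^2$ on $\R^d/E$ is $2L$-smooth with respect to $q$.
\end{lemma}

\section{Markovian Stochastic Approximation under Seminorm Contraction}
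\label{sec:SA}

\subsection{Problem Setting}

Let $F:\R^d\times\mathcal Y\to\R^d$ and $\bar F(x)=\E_{Y\sim\mu}[F(x,Y)]$. Let
$\{x_k\}$ follow Eq.~\eqref{eq:SA} from a fixed $x_0\in\R^d$, and let $\cF_k$ be
generated by $x_k$ and $\{(x_i,Y_i,\omega_i)\}_{i<k}$. The assumptions are those
of \cite{source}.

\begin{assumption}\label{as:contraction}
For some $\gamma\in[0,1)$, we have
$p(\bar F(x)-\bar F(x'))\le\gamma\,p(x-x')$ for all $x,x'$.
\end{assumption}

Thus $\bar F$ induces a contraction of $\R^d/E$, and Banach's theorem provides a
point $x^*$ with $p(\bar F(x^*)-x^*)=0$.

\begin{assumption}\label{as:noise}
There are constants $A_1,A_2,B_1,B_2>0$ for which the following hold.
\begin{enumerate}[(1)]
\item $p(F(x,y)-F(x',y))\le A_1p(x-x')$ and $p(F(0,y))\le B_1$ for all $x,x',y$.
\item $\{Y_k\}$ is a uniformly ergodic Markov chain with transition kernel $P$
and stationary distribution $\mu$.
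\item $\E[\omega_k\mid\cF_k]=0$ and $p(\omega_k)\le A_2p(x_k)+B_2$ almost surely.
\end{enumerate}
\end{assumption}

The distance to stationarity
$\Delta(t)=\sup_y d_{\mathrm{TV}}(P^t(y,\cdot),\mu)$ is non-increasing and tends
to zero. Define
\[
  t_k=\min\{t\ge1:\Delta(t)\le\alpha_k\},\qquad
  K=\min\{k:k\ge t_k\},\qquad
  \alpha_{i,j}=\sum_{n=i}^{j}\alpha_n .
\]

\begin{remark}
We make explicit three conventions that the proof in \cite{source} uses tacitly.
First, mixing times are at least one; otherwise the variance term in the theorem
would vanish. Second, the Markov property refers to the whole history: given
$\cF_m$ and $Y_m$, the law of $Y_k$ is $P^{k-m}(Y_m,\cdot)$. Third, $k\ge t_k$ for
all $k\ge K$, so that the sums $\alpha_{k-t_k,k-1}$ in the theorem are defined.
\end{remark}

\subsection{Finite-Sample Analysis}

Put $A=A_1+A_2+1$ and $B=B_1+B_2$. Let
\[
  \varphi_1=\frac{1+\theta u^2}{1+\theta\ell^2},\qquad
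  \varphi_2=\frac{1-\gamma^2\varphi_1}{2},\qquad
  \varphi_3=\frac{82L(1+\theta u^2)}{\theta\ell^2},
\]
where $\theta>0$ is any number for which $\varphi_2>0$.

\begin{condition}\label{cond}
The stepsizes are positive and non-increasing, and
$\alpha_{k-t_k,k-1}\le\bar\tau:=\varphi_2/(\varphi_3A^2)$ for all $k\ge K$.
\end{condition}

The further requirement $\alpha_{k-t_k,k-1}\le1/(4A)$ of \cite{source} follows
from this one by Eq.~\eqref{eq:constants} below.

\begin{theorem}[Chen et al.\ \cite{source}]\label{thm:main}
Let Assumptions~\ref{as:contraction} and \ref{as:noise} and Condition~\ref{cond}
hold. Put $c_1=(p(x_0-x^*)+p(x_0)+B/A)^2$ and $c_2=(Ap(x^*)+B)^2$. For every
$k\ge K$,
\begin{align}\label{eq:main}
  \E[p(x_k-x^*)^2]\le\varphi_1c_1\prod_{j=K}^{k-1}(1-\varphi_2\alpha_j)
  +\varphi_3c_2\sum_{i=K}^{k-1}\alpha_i\alpha_{i-t_i,i-1}
   \prod_{j=i+1}^{k-1}(1-\varphi_2\alpha_j).
\end{align}
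Moreover, the following bounds hold for every $k\ge K$.
\begin{enumerate}[(1)]
\item If $\alpha_k\equiv\alpha$, so that $t_k\equiv t_\alpha=K$, then
\[
  \E[p(x_k-x^*)^2]\le\varphi_1c_1(1-\varphi_2\alpha)^{k-K}
  +\frac{\varphi_3c_2}{\varphi_2}\,\alpha t_\alpha .
\]
\item If $\alpha_k=\alpha/(k+h)$ with $\alpha>1/\varphi_2$ and $h>0$, then
\[
  \E[p(x_k-x^*)^2]\le\varphi_1c_1\Bigl(\frac{K+h}{k+h}\Bigr)^{\varphi_2\alpha}
  +\frac{8e\alpha^2\varphi_3c_2}{\varphi_2\alpha-1}\,\frac{t_k}{k+h}.
\]
\item If $\alpha_k=\alpha/(k+h)^\xi$ with $\xi\in(0,1)$ and $\alpha,h>0$, then
\[
  \E[p(x_k-x^*)^2]\le\varphi_1c_1
  e^{-\frac{\varphi_2\alpha}{1-\xi}\left[(k+h)^{1-\xi}-(K+h)^{1-\xi}\right]}
  +\frac{4\varphi_3c_2\alpha}{\varphi_2}\,\frac{t_k}{(k+h)^\xi}.
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We regard all vectors as elements of $\R^d/E$, where $p$ and $q$ are norms and
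$\bar F(x^*)=x^*$. By Assumption~\ref{as:noise}, each random vector below is then
bounded. Write
\[
  |Z|=\E[p(Z)^2]^{1/2},\qquad e_k=x_k-x^*,\qquad G_k=F(x_k,Y_k)+\omega_k .
\]
The quantity $|\cdot|$ obeys the triangle inequality, and conditional expectation
does not increase it. With $\eta=\theta\ell^2/(1+\theta\ell^2)\in(0,1)$, the
constants satisfy
\begin{align}\label{eq:constants}
  \varphi_1=1-\eta+\eta\,\frac{u^2}{\ell^2}\ge1,\qquad
  \varphi_3=\frac{82L\varphi_1}{\eta},\qquad
  \bar\tau\le\frac{\eta}{164A^2}.
\end{align}
Since $K-1<t_{K-1}\le t_K\le K$, we have $t_K=K$. Hence
$\alpha_{0,K-1}\le\bar\tau$, and every stepsize is at most $\bar\tau<1$.

We first note that the iterates move little over a short window.

\begin{lemma}\label{le:window}
Suppose that $\alpha_{m,k-1}\le\bar\tau$, and let
$R=\max_{m\le j\le k}(A|x_j|+B)$. For $m\le j\le k$,
\[
  |G_j|\le R,\qquad |x_{j+1}-x_j|\le\alpha_jR,\qquad R\le1.01\,(A|x_j|+B).
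\]
\end{lemma}

\begin{proof}
Assumption~\ref{as:noise} gives $p(G_j)+p(x_j)\le Ap(x_j)+B$, which proves the
first two bounds. Any two of $x_m,\dots,x_k$ are therefore within $\bar\tau R$ of
each other. So $R\le A|x_j|+B+A\bar\tau R$, and $A\bar\tau\le1/164$.
\end{proof}

\noindent\textbf{The Forecast.} For $k\ge K$, let
\[
  m_k=\max\{m\ge0:m+t_m\le k\},\qquad \tau_k=\alpha_{m_k,k-1}.
\]
The sequence $\{m_k\}$ is non-decreasing, and $k-t_k\le m_k<k$ because $\{t_k\}$
is non-decreasing and positive. Consequently,
\begin{align}\label{eq:tau}
  \max\{\alpha_k,\Delta(k-m_k)\}\le\alpha_{m_k}\le\tau_k
  \le\alpha_{k-t_k,k-1}\le\bar\tau .
\end{align}
Define the forecast $D_k=\E[G_k\mid\cF_{m_k}]-x^*$ and the noise
$\zeta_k=G_k-\E[G_k\mid\cF_{m_k}]$. Then Eq.~\eqref{eq:SA} reads
$e_{k+1}=(1-\alpha_k)e_k+\alpha_k(D_k+\zeta_k)$.

\medskip
\noindent\textbf{The Lyapunov Function.} Starting from $a_K=e_0$ and
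$b_K=e_0+(x_K-x_0)/\eta$, let
\begin{align}\label{eq:ab}
  a_{k+1}=(1-\alpha_k)a_k+\alpha_kD_k,\qquad
  b_{k+1}=(1-\alpha_k)b_k+\alpha_kD_k+\frac{\alpha_k}{\eta}\zeta_k .
\end{align}
By linearity, $e_k=(1-\eta)a_k+\eta b_k$ for all $k\ge K$. Set
\[
  U_k=\varphi_1\,\E\bigl[(1-\eta)p(a_k)^2+\eta\,q(b_k)^2\bigr].
\]
Since $p(e_k)\le(1-\eta)p(a_k)+\eta(u/\ell)q(b_k)$, the Cauchy--Schwarz
inequality and Eq.~\eqref{eq:constants} give
\begin{align}\label{eq:dominate}
  |e_k|^2\le U_k .
\end{align}

\begin{proposition}\label{prop:drift}
We have $U_K\le\varphi_1c_1$ and, for all $k\ge K$,
\[
  U_{k+1}\le\bigl(1-\tfrac{13}{8}\varphi_2\alpha_k\bigr)U_k
  +\tfrac38\varphi_3c_2\,\alpha_k\tau_k .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{le:window} on $[0,K]$ gives
$|x_K-x_0|\le1.01\,\bar\tau(Ap(x_0)+B)\le\eta\,(p(x_0)+B/A)$. Thus
$|a_K|,|b_K|\le\sqrt{c_1}$, and $U_K\le\varphi_1c_1$ because $q\le p$.

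Now fix $k\ge K$. Write $m=m_k$, $\tau=\tau_k$, and
$r=1.01\,(A|e_k|+\sqrt{c_2})$. Lemma~\ref{le:window} applies on $[m,k]$ and gives
$R\le r$. As $\alpha_k\le\tau$, it follows that
\[
  |x_k-x_m|\le\tau r,\qquad |x_{k+1}-x_m|\le2\tau r,\qquad |\zeta_k|\le2r .
\]

\emph{Step 1: Convexity.} The functions $p^2$ and $f=q^2$ are convex, so
Eq.~\eqref{eq:ab} gives
\begin{align*}
  p(a_{k+1})^2&\le(1-\alpha_k)p(a_k)^2+\alpha_kp(D_k)^2,\\
  f(b_{k+1})-\frac{\alpha_k}{\eta}\langle\nabla f(b_{k+1}),\zeta_k\rangle
  \le f\Bigl(b_{k+1}-\frac{\alpha_k}{\eta}\zeta_k\Bigr)
  &\le(1-\alpha_k)f(b_k)+\alpha_kf(D_k).
\end{align*}
Adding these with weights $1-\eta$ and $\eta$, and using $f\le p^2$, we obtain
\begin{align}\label{eq:step1}
  U_{k+1}\le(1-\alpha_k)U_k
  +\varphi_1\alpha_k\Bigl(|D_k|^2+\E\langle\nabla f(b_{k+1}),\zeta_k\rangle\Bigr).
\end{align}

\emph{Step 2: The forecast.} Since $\E[\omega_k\mid\cF_m]=0$,
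\[
  D_k=\E[F(x_k,Y_k)-F(x_m,Y_k)\mid\cF_m]
  +\bigl(\E[F(x_m,Y_k)\mid\cF_m]-\bar F(x_m)\bigr)
  +\bigl(\bar F(x_m)-\bar F(x^*)\bigr).
\]
By Eq.~\eqref{eq:tau}, the law of $Y_k$ given $\cF_m$ is within $\tau$ of $\mu$ in
total variation. So the middle term has $p$-norm at most
$2\tau(A_1p(x_m)+B_1)$. The Lipschitz bound for the first term and the contraction
for the last then give
\[
  |D_k|\le A_1\tau r+2\tau r+\gamma(|e_k|+\tau r)\le\gamma|e_k|+3A\tau r .
\]
Squaring, and using $A|e_k|\le r$ and $9A^2\tau\le1$, we get
\begin{align}\label{eq:step2}
  |D_k|^2\le\gamma^2|e_k|^2+7\tau r^2\le\gamma^2U_k+7\tau r^2 .
\end{align}

\emph{Step 3: The noise.} Because $\{m_j\}$ is non-decreasing, $D_K,\dots,D_k$ are
all $\cF_m$-measurable. Hence so are $a_{k+1}$ and
\[
  b':=\frac{e_m-(1-\eta)a_{k+1}}{\eta}=b_{k+1}-\frac{x_{k+1}-x_m}{\eta}.
\]
Since $\E[\zeta_k\mid\cF_m]=0$, Lemma~\ref{le:quotient} in the form
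\eqref{eq:smooth2} and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:step3}
  \E\langle\nabla f(b_{k+1}),\zeta_k\rangle
  =\E\langle\nabla f(b_{k+1})-\nabla f(b'),\zeta_k\rangle
  \le\frac{2L}{\eta}\,|x_{k+1}-x_m|\,|\zeta_k|\le\frac{8L}{\eta}\,\tau r^2 .
\end{align}

Insert Eqs.~\eqref{eq:step2} and \eqref{eq:step3} into Eq.~\eqref{eq:step1}. As
$L/\eta\ge1$ and $r^2\le2.05\,(A^2U_k+c_2)$,
\[
  U_{k+1}\le(1-2\varphi_2\alpha_k)U_k+\tfrac{15}{82}\varphi_3\alpha_k\tau r^2
  \le(1-2\varphi_2\alpha_k)U_k+\tfrac38\varphi_3\alpha_k\tau\,(A^2U_k+c_2).
\]
The proposition follows from $\varphi_3A^2\tau\le\varphi_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition~\ref{prop:drift} and Eq.~\eqref{eq:tau} imply
\[
  U_{k+1}\le(1-\varphi_2\alpha_k)U_k+\varphi_3c_2\,\alpha_k\alpha_{k-t_k,k-1}.
\]
Iterating from $U_K\le\varphi_1c_1$ and applying Eq.~\eqref{eq:dominate} proves
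Eq.~\eqref{eq:main}. Summing a geometric series gives Part (1). Parts (2) and (3)
come from solving the scalar recursion of Proposition~\ref{prop:drift}, which is
done in Appendix~\ref{ap:stepsizes}.
\end{proof}

\section{Conclusion}

The finite-sample theorem of \cite{source} can be proved without smoothing the
seminorm. Once the error is split into a forecast part and a noisy part, the
seminorm enters only through convexity and the triangle inequality. Mixing is
used once, in Eq.~\eqref{eq:step2}, and smoothness once, in
Eq.~\eqref{eq:step3}. The resulting drift inequality has slightly better
constants than the theorem requires.

\newpage
\begin{center}
{\LARGE\bfseries Appendices}
\end{center}
\appendix

\section{Supplementary Results for Section \ref{sec:prelim}}

\subsection{Proof of Lemma \ref{le:quotient}}\label{ap:quotient}

Let $g=\ell^2\|\cdot\|_s^2$, and represent a given coset by a point $x$ that
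minimizes $g$ on it. Then $f(x)=g(x)$, and $\nabla g(x)$ is orthogonal to $E$. For
$v\in\R^d$ and $y\in E$, convexity and smoothness of $g$ therefore give
\[
  0\le g(x+v+y)-f(x)-\langle\nabla g(x),v\rangle\le L\,g(v+y).
\]
Minimizing over $y\in E$ yields
$0\le f(x+v)-f(x)-\langle\nabla g(x),v\rangle\le L\,q(v)^2$. So the convex
function $f$ is differentiable and satisfies Eq.~\eqref{eq:smooth1} with $M=2L$.
\qed

\section{Supplementary Results for Section \ref{sec:SA}}

\subsection{Proof of Theorem \ref{thm:main} (2) and (3)}\label{ap:stepsizes}

Let $\alpha_s=\alpha/(s+h)^\xi$ for real $s\ge0$, where $\xi\in(0,1]$. Call an
index $j$ \emph{late} if $\frac{d}{ds}(1/\alpha_s)\le\frac32\varphi_2$ at $s=j$,
and \emph{early} otherwise. This derivative is non-increasing, so the early
indices come first. Define
\[
  \Pi_k=\exp\Bigl(-\varphi_2\int_K^k\alpha_s\,ds\Bigr),\qquad
  T_k=\begin{cases}
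    4\varphi_3c_2\,t_k\alpha_k/\varphi_2,&k\text{ late},\\
    0,&k\text{ early}.
  \end{cases}
\]
We show that $U_k\le\varphi_1c_1\Pi_k+T_k$ for all $k\ge K$. By
Eq.~\eqref{eq:dominate}, this gives Part (3). It also gives Part (2), because
$1/\varphi_2\le\alpha/(\varphi_2\alpha-1)$ there.

There are no early indices in Part (2), nor in Part (3) when
$h^{1-\xi}\ge2\xi/(3\varphi_2\alpha)$. For smaller $h$ we use the following lemma,
which is proved in Appendix~\ref{ap:early}.

\begin{lemma}\label{le:early}
If $k\ge K$ and $m_k$ is early, then $\tau_k\le\frac53\bar\tau\,\Pi_k$.
\end{lemma}

If instead $m=m_k$ is late, then $k$ is late and
$1/\alpha_k\le1/\alpha_m+\frac32\varphi_2(k-m)$. Multiplying by $\alpha_k$ gives
$\alpha_k/\alpha_m\ge1-\frac32\varphi_2\tau_k\ge\frac34$, and so
$\tau_k\le t_k\alpha_m\le\frac43t_k\alpha_k$. Since
$\varphi_3c_2\bar\tau=\varphi_2c_2/A^2\le\varphi_2c_1$, in both cases we have
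\[
  3\varphi_3c_2\tau_k\le\varphi_2\,(5\varphi_1c_1\Pi_k+T_k).
\]
The claim holds at $k=K$. If it holds at $k$, Proposition~\ref{prop:drift} gives
\begin{align*}
  U_{k+1}
  &\le\bigl(1-\tfrac{13}{8}\varphi_2\alpha_k\bigr)(\varphi_1c_1\Pi_k+T_k)
     +\tfrac18\varphi_2\alpha_k\,(5\varphi_1c_1\Pi_k+T_k)\\
  &=(1-\varphi_2\alpha_k)\,\varphi_1c_1\Pi_k
     +\bigl(1-\tfrac32\varphi_2\alpha_k\bigr)T_k
  \le\varphi_1c_1\Pi_{k+1}+T_{k+1}.
\end{align*}
The last step uses $\Pi_{k+1}\ge e^{-\varphi_2\alpha_k}\Pi_k$ and, for late $k$,
the bounds $t_{k+1}\ge t_k$ and
$\alpha_{k+1}\ge\alpha_k/(1+\frac32\varphi_2\alpha_k)$. \qed

\subsection{Proof of Lemma \ref{le:early}}\label{ap:early}

Write $m=m_k$. Since $\Pi_k\ge e^{-\varphi_2\tau_k}\Pi_m\ge0.99\,\Pi_m$, it is
enough to show that $\tau_k/\bar\tau\le1.6\,\Pi_m$. This is clear if $m\le K$,
because then $\Pi_m\ge1$.

Suppose that $m>K$, and put $y=\alpha_m/\alpha_K$ and $n=\lceil(k-m)/K\rceil$. As
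$m$ is early, $\frac{d}{ds}\log\alpha_s\le-\frac32\varphi_2\alpha_s$ on $[K,m]$,
which gives $y^{2/3}\le\Pi_m$. Also $\tau_k\le nK\alpha_m\le ny\bar\tau$, because
$K\alpha_K\le\alpha_{0,K-1}\le\bar\tau$.

If $n\le2$, then $\tau_k/\bar\tau\le\min\{1,2y\}\le(2y)^{2/3}\le1.6\,\Pi_m$.

If $n\ge3$, we use the standard fact that $2\Delta$ is submultiplicative. Indeed,
$2\Delta(t)$ is the norm of the operator $P^t-\mu$ on bounded functions, and
$(P^s-\mu)(P^t-\mu)=P^{s+t}-\mu$. The maximality of $m$ gives
$t_{m+1}>k-m-1\ge(n-1)K$. Together with $t_K=K$, this yields
\[
  \alpha_m\le2\alpha_{m+1}<2\Delta\bigl((n-1)K\bigr)\le(2\alpha_K)^{n-1}.
\]
Since $2\alpha_K\le1/82$, we get $y\le2\cdot82^{2-n}\le n^{-3}$. Therefore
$\tau_k/\bar\tau\le ny\le y^{2/3}\le\Pi_m$. \qed

\end{document}
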